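\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\EE}[1]{{\mathbb E}\left(#1\right)}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Ack}{\operatorname{Ack}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bs}{{\mathbf s}}

\begin{document}

\title{Feedback can stall a convergent quantum filter\\ for an Ackermannian time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fidelity between a quantum trajectory and its filter is a sub-martingale, with or without feedback. We determine how long it can fail to increase. Consider a finite family of measurements in dimension $n$, and wrong initial estimates whose support contains that of the real state. Assume that fidelity tends to one for all such estimates and all feedback laws. If one measurement is repeated, the mean fidelity increases strictly within $n^2$ steps. If a feedback chooses among three measurements, the worst-case delay is the Ackermann function of $\Theta(n^2)$. Already for three qubits and coarse-grained detection, fidelity can remain exactly $1/2$ for as many steps as a tower of $65536$ twos. With perfect detection and Kraus operators with entries in $\{0,\pm\frac16,\pm\frac13\}$, the delay can still be the Ackermann function of $\Omega(n)$. For rational Kraus operators and an arbitrary finite number of measurements, convergence under every feedback is decidable, but by no primitive recursive algorithm.
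\end{abstract}

\section{Introduction}

A quantum filter estimates the state of a monitored system from the measurement record. It is usually started from a wrong state, and one wants it to forget this error~\cite{vanhandel}. Rouchon~\cite{rouchon} proved that, in discrete time, the fidelity between the estimate and the real state is a sub-martingale. His result covers perfect detection (the standard case) and coarse-grained detection. It was extended to detection errors in~\cite{somaraju} and to imperfect continuous-time measurements in~\cite{apr}. Two remarks of~\cite{rouchon} are the starting point of this note. The first is that invariance arguments could turn the sub-martingale into a proof of convergence. The second is that the inequality survives when the Kraus operators depend on time or, through a feedback, on the estimate.

For a fixed measurement, convergence is now well understood. In the standard case fidelity tends to one under the purification condition of Maassen and K\"ummerer~\cite{mk,abp}. For imperfect detection and an irreducible Kraus map, a necessary and sufficient condition is given in~\cite{abbp}. The closest quantitative result is due to Bompais, Amini, Garrahan and Gu\c{t}\u{a}~\cite{bagg}. In the standard case, they check purification on records of length at most $n^2$, where $n$ is the dimension, and obtain exponential convergence from a contraction over windows of this length.

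We ask which window is needed when the two remarks are combined. Suppose that the filter converges under \emph{every} feedback. After how many steps must Rouchon's inequality become strict? The answer is finite, and depends only on $n$ and on the number of control values. With three control values it is the Ackermann function of a quantity of order $n^2$ (theorems~\ref{thm:coarse} and~\ref{thm:upper}). The growth remains Ackermannian in the standard case, with Kraus operators whose entries belong to a fixed set of five numbers (theorem~\ref{thm:standard}). It is caused by the feedback: the window is at most $n^2$ for a constant control, and at most a tower of exponentials for a control that depends only on time. Replacing fidelity by another Lyapunov function cannot give an easy general criterion, since no primitive recursive test decides convergence (theorem~\ref{thm:hard}).

We know of no earlier lower bound of this kind for quantum filters. The undecidability and EXPTIME-hardness results of~\cite{bba,yy} for controlled quantum Markov chains concern a different question, namely how well a target can be reached by the best policy. Ackermannian behaviour is known in automata theory, for instance for polynomial automata~\cite{bdsw} and for safety temporal logic~\cite{low}. The techniques that we borrow are credited where they are used.

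Section~\ref{sec:kraus} defines controlled filters and plateaus, and states the main estimate~\eqref{eq:main}. Section~\ref{sec:standard} builds a very long finite game and turns it into a filter with perfect detection. Section~\ref{sec:coarse} fits the same game into a much smaller system by coarse-graining. Section~\ref{sec:upper} describes the equality case of Rouchon's inequality and derives the upper bounds. Section~\ref{sec:conclusion} lists what is left open.

\section{Controlled Kraus maps and plateaus}\label{sec:kraus}

A \emph{family} on $\CC^n$ consists of completely positive maps $\KK_{u,\nu}$, where the control $u$ takes $q$ values, the outcome $\nu$ takes finitely many values, and $\sum_\nu\KK_{u,\nu}$ preserves the trace for each $u$. The family is \emph{standard} if each $\KK_{u,\nu}$ has a single Kraus operator. The real state $\rho_k$ and its estimate $\hat\rho_k$ are density matrices that obey
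\begin{equation}\label{eq:filter}
\rho_{k+1}=\frac{\KK_{u_k,\nu_k}(\rho_k)}{\tr{\KK_{u_k,\nu_k}(\rho_k)}},
\qquad
\hat\rho_{k+1}=\frac{\KK_{u_k,\nu_k}(\hat\rho_k)}{\tr{\KK_{u_k,\nu_k}(\hat\rho_k)}},
\end{equation}
where
\begin{itemize}
\item given the past, $\nu_k=\nu$ with probability $\tr{\KK_{u_k,\nu}(\rho_k)}$;
\item $u_k$ is given by a \emph{policy}, i.e., a function of the record $(\nu_0,\ldots,\nu_{k-1})$. A \emph{state feedback}, where $u_k$ is a fixed function of $\hat\rho_k$, is a particular policy;
\item the initial pair is \emph{admissible}: $\rho_0\le\kappa\hat\rho_0$ for some $\kappa>0$. This means that the support of $\hat\rho_0$ contains that of $\rho_0$, and it always holds for $\hat\rho_0=I/n$.
\end{itemize}
For a given policy and a record $w$ of length $k$, let $\KK_w$ be the corresponding composition of $k$ maps. Set $p_w=\tr{\KK_w(\rho_0)}$ and $\hat p_w=\tr{\KK_w(\hat\rho_0)}$. Since $p_w\le\kappa\hat p_w$, the filter is almost surely well defined. The ratio $\Lambda_k=\hat p_w/p_w$ is a nonnegative super-martingale, so almost surely
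\begin{equation}\label{eq:dom}
\rho_k\le\kappa\Lambda_k\,\hat\rho_k,\qquad \sup_k\Lambda_k<\infty .
\end{equation}

Fidelity is $F(\sigma,\rho)=\|\sqrt\sigma\sqrt\rho\|_1^2$, and we write $F_k=F(\hat\rho_k,\rho_k)$. By theorems~1 and~2 of~\cite{rouchon}, applied at each step, $F_k$ is a sub-martingale under every policy. In particular
\begin{equation}\label{eq:sub}
F_0\le\EE{F_1}\le\EE{F_2}\le\cdots
\end{equation}
The family is \emph{convergent} if $F_k\to1$ almost surely, for every policy and every admissible pair. A \emph{plateau of length $K$} is a policy together with an admissible pair $\rho_0\ne\hat\rho_0$ such that $\EE{F_K}=F_0$. The first $K$ inequalities in~\eqref{eq:sub} are then equalities.

We use the following version of the Ackermann function:
$$
A_1(t)=2t,\qquad A_{i+1}(0)=1,\qquad A_{i+1}(t+1)=A_i(A_{i+1}(t)),\qquad \Ack(h)=A_h(h).
$$
Thus $A_2(t)=2^t$, $A_3(t)$ is a tower of $t$ twos, and $\Ack(4)=A_3(65536)$. The numbers $A_i(t)$ are nondecreasing in $i$ and $t$, and $\Ack$ eventually exceeds every primitive recursive function.

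Let $K(n)$ be the supremum of the lengths of plateaus, over all convergent families on $\CC^n$ with three controls. Theorems~\ref{thm:coarse} and~\ref{thm:upper} give, for even $n\ge8$,
\begin{equation}\label{eq:main}
\Ack\left(\lfloor n^2/8\rfloor-4\right)\ \le\ K(n)\ <\ \Ack\left(8n^2+1\right).
\end{equation}
The upper bound holds for every $n$. Moreover $K(n+1)\ge K(n)$: precede each $\KK_{u,\nu}$ by a Kraus map that sends the states on $\CC^{n+1}$ to states on $\CC^n$ and fixes the latter. Odd dimensions therefore have the same order of growth.

\section{The standard case.}\label{sec:standard}

\begin{thm}\label{thm:standard}
Let $h\ge1$ and $n=4h+14$. There is a standard family on $\CC^n$ with three controls, at most $5n$ outcomes per control, and Kraus operators with entries in $\{0,\pm\frac16,\pm\frac13\}$, such that:
\begin{enumerate}
\item it is convergent, and the probability that $\hat\rho_k\ne\rho_k$ decays exponentially in $k$, uniformly over policies and admissible pairs;
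\item for some state feedback, some pure state $\rho_0$ and $\hat\rho_0=I/n$, almost surely
$$F_k=\tfrac12\qquad\text{for } 1\le k\le\Ack(h)+1,$$
and $\hat\rho_k$ has rank two at these times.
\end{enumerate}
\end{thm}

The system consists of a register and a qubit, and after one step the filter is wrong only about the qubit. The register holds the position of a game in which the controller plays against the measurement outcomes. The qubit can be revealed only when the controller breaks a rule. The controller cannot avoid this forever, but can postpone it for a very long time. The game verifies claims by challenges, as in alternating computation~\cite{cks}. Scaling arbitrary matrices into Kraus operators, and restarting on the remaining outcomes, are known devices~\cite{emg,ys}.

\paragraph{Linear games.} A \emph{linear game} has an initial vector $v_0\in\ZZ^d$ and finitely many moves. Each move has a nonempty finite list of integer $d\times d$ matrices $L$, and a nonempty finite list of integer row vectors $g$, called \emph{guards}. At the vector $v$ the player chooses a move. It is \emph{legal} if $gv=0$ for all its guards. The opponent then chooses one of its matrices, and $v$ becomes $Lv$. At $v=0$ all moves are legal forever.

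The \emph{duration} $\tau$ is the supremum of the integers $T$ such that the player can ensure that the first $T$ moves are legal. If $\tau=\infty$, then by K\"onig's lemma a single strategy is legal forever. If $\tau<\infty$, then against any strategy some sequence of at most $\tau$ replies leads to an illegal move.

\paragraph{A long finite game.} Set $r=h+2$. A \emph{position} $(x,\bc)$ consists of an integer $x$ and a list $\bc=(c_1,\ldots,c_j)$ of nonnegative integers, with $0\le j\le r$. When $j\ge1$ we write $\bc=(c,\bs)$. There are three moves:
\begin{center}
\begin{tabular}{lll}
move & legal when & the opponent chooses\\ \hline
\textsf{stop} & $x=0$ & (the player is safe forever)\\
\textsf{call} & $1\le j<r$ & $(c,\bs)$ \ or \ $(x-1,0,c+1,\bs)$\\
\textsf{step} & $1\le j$ & $(c,\bs)$ \ or \ $(x-1,c+1,\bs)$
\end{tabular}
\end{center}
The reply $(c,\bs)$, in which $c$ takes the place of $x$, is the \emph{challenge}. The \emph{greedy strategy} plays the first legal move in the order of the table, and \textsf{stop} if there is none.

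This is a linear game of dimension $d=2r+3$. Code a position by the vector $(z,x,c_1,\ldots,c_r,e_0,\ldots,e_r)$, where $z=1$, $c_i=0$ for $i>j$, $e_j=1$ and the other $e_i$ vanish. The guards are $x$ for \textsf{stop}, $e_0$ and $e_r$ for \textsf{call}, and $e_0$ for \textsf{step}. The only matrix of \textsf{stop} is $0$. The other matrices are the following simultaneous substitutions, where the coordinates not mentioned are unchanged:
$$
\begin{array}{llll}
\text{challenge:}& x\leftarrow c_1, & (c_i)\leftarrow(c_2,\ldots,c_r,0), & (e_i)\leftarrow(e_1,\ldots,e_r,0);\\
\textsf{call}:& x\leftarrow x-z, & (c_i)\leftarrow(0,c_1+z,c_2,\ldots,c_{r-1}), & (e_i)\leftarrow(0,e_0,\ldots,e_{r-1});\\
\textsf{step}:& x\leftarrow x-z, & c_1\leftarrow c_1+z. &
\end{array}
$$
The initial position is $(-1,1,\mathbf 0_{r-1})$, where $\mathbf 0_j$ is a list of $j$ zeros. Its code $v_0$ has Euclidean norm $2$.

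Define $\varphi_0(t)=t$ and, for $i\ge1$,
$$
\varphi_i(0)=1,\qquad \varphi_i(t+1)=1+\varphi_{i-1}(\varphi_i(t)).
$$
By induction $\varphi_i(t)\ge t$ and $\varphi_i(1)=i+1$. We have $\varphi_1(t)=t+1$ and $\varphi_2(t)=2t+1$, and then $\varphi_{i+1}\ge A_i$ for all $i\ge1$ by comparing the recursions. Attach a positive integer to each list by
$$
N(\emptyset)=1,\qquad N(c,\bs)=\varphi_{r-|\bs|}\big(\max\{N(\bs)-c,0\}\big),
$$
where $|\bs|$ is the length of $\bs$. Call $(x,\bc)$ \emph{good} if $0\le x<N(\bc)$, and \emph{bad} otherwise.

\begin{lem}\label{lem:game}
From a good position the greedy strategy is legal forever. From a bad position the opponent can force an illegal move within a bounded number of rounds. From the initial position $\tau<\infty$, but the first $\Ack(h)$ greedy moves are legal.
\end{lem}

\begin{proof}
Let $(c,\bs)$ have length $j$, with $c<N(\bs)$. The recursion for $\varphi_{r-j+1}$ gives $N(c,\bs)=1+\varphi_{r-j}(N(c+1,\bs))$. Hence
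\begin{equation}\label{eq:N}
N(c,\bs)=\begin{cases}1+N(0,c+1,\bs)&\text{if } j<r,\\ 1+N(c+1,\bs)&\text{if } j=r,\end{cases}
\qquad\text{and always}\quad N(c,\bs)\ge1+N(c+1,\bs).
\end{equation}

Take a good position. If $x=0$, the player stops. Otherwise $N(\bc)\ge2$, which forces $j\ge1$ and $c<N(\bs)$. The greedy move is \textsf{call} if $j<r$ and \textsf{step} if $j=r$. The challenge leads to a good position, and by~\eqref{eq:N} so does the other reply.

Take a bad position. Then $x\ne0$, so \textsf{stop} is illegal. After a legal move, let the opponent challenge if $c\ge N(\bs)$ and give the other reply if $c<N(\bs)$. The new position is bad, by definition in the first case and by~\eqref{eq:N} in the second. To see that this cannot last, set
$$
\theta_i=1+\max\{N(c_{i+1},\ldots,c_j)-c_i,0\},\qquad
\theta=(\theta_j,\theta_{j-1},\ldots,\theta_1,0,\ldots,0)\in\NN^r .
$$
One round leaves the first $j-1$ entries of $\theta$ unchanged. It lowers the $j$-th entry, to zero after a challenge and by one otherwise. So $\theta$ decreases in the lexicographic order, and every sequence of legal rounds is finite. By K\"onig's lemma their lengths are bounded.

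The initial position is bad, so $\tau<\infty$. Until the first challenge, greedy move number $t$ is a legal \textsf{step} from $(-t,t,\mathbf 0_{r-1})$. A challenge leads to $(t,\mathbf 0_{r-1})$, which is good if $t<N(\mathbf 0_{r-1})$. The first $N(\mathbf 0_{r-1})$ moves are therefore legal, and since $r\ge3$,
$$
N(\mathbf 0_{r-1})\ge N(\mathbf 0_2)=\varphi_{r-1}(r+1)\ge A_{h}(h+3)\ge\Ack(h). \qedhere
$$
\end{proof}

\paragraph{From games to filters.} Take any linear game with $\|v_0\|=2$, and set $\psi=v_0/2$. Choose a positive integer $\lambda$ such that, for each move $u$, the symmetric integer matrix
$$
R_u=\lambda^2I-\sum_L L^TL-\sum_g g^Tg
$$
is strictly diagonally dominant with positive diagonal. The sums run over the matrices and guards of $u$. Then $R_u\ge I$, and $R_u=\sum_y y^Ty$ for a list of at most $\lambda^2d$ nonzero rows $y$ with entries in $\{0,\pm1\}$. Indeed, an off-diagonal entry $\pm a$ is produced by $a$ copies of a row with two nonzero entries. What remains is a diagonal matrix of positive integers, and the number of rows is at most $\tr{R_u}$.

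On $\CC^d\otimes\CC^2$, give the control $u$ the Kraus operators
\begin{equation}\label{eq:ops}
\underbrace{\lambda^{-1}L\otimes I}_{\text{advances}},\qquad
\underbrace{\lambda^{-1}(\psi\,y)\otimes I}_{\text{resets}},\qquad
\underbrace{\lambda^{-1}(\psi\,g)\otimes\proj b\quad(b=0,1)}_{\text{alarms}} .
\end{equation}
They satisfy $\sum M^\dag M=I$ by the definition of $R_u$.

\begin{lem}\label{lem:embed}
The standard family~\eqref{eq:ops} is convergent if and only if $\tau<\infty$. In that case the probability that $\hat\rho_k\ne\rho_k$ decays exponentially, uniformly over policies and admissible pairs.
\end{lem}

\begin{proof}
Let $\tau<\infty$. Whatever the past, a reset occurs with probability at least $\lambda^{-2}$, and it puts the register in the state $\psi$. As long as advances follow, the policy acts as a strategy for the game. Some sequence of $t\le\tau$ replies leads to an integer vector $v$ at which the chosen move has a guard with $|gv|\ge1$. The probability of these advances, followed by an alarm attached to $g$, is $\lambda^{-2t-2}(gv)^2/4$. So any $\tau+2$ consecutive steps contain an alarm with conditional probability at least $\lambda^{-2\tau-4}/4$. An alarm has rank one, and hence $\hat\rho_k=\rho_k$ from then on.

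Conversely, start from the admissible pair
\begin{equation}\label{eq:pair}
\rho=\proj\psi\otimes\proj0,\qquad \hat\rho=\proj\psi\otimes I/2 .
\end{equation}
Follow a strategy of the game, and restart it after each reset. While the moves are legal, alarms have probability zero. The other operators act only on the register, whose pure state is the same for the system and for the filter. Thus fidelity stays equal to $1/2$. If $\tau=\infty$, this can last forever.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:standard}]
Apply~\eqref{eq:ops} to the game of lemma~\ref{lem:game}, so that $n=2d=4h+14$. For each move, the absolute row sums of $\sum L^TL+\sum g^Tg$ are at most $6$, and we take $\lambda=3$. This gives the stated entries and at most $9d+6\le5n$ outcomes. The first assertion follows from the two lemmas.

Use the following state feedback: apply the first of \textsf{stop}, \textsf{call}, \textsf{step} for which $\hat\rho_k$ predicts an alarm with probability zero, and apply \textsf{stop} if there is none. Let $\rho_0=\proj z\otimes\proj0$, where $|z\rangle$ is the basis vector of the coordinate $z$. At $\hat\rho_0=I/n$ the control is \textsf{stop}. Its guard vanishes on $|z\rangle$, so a reset occurs and $(\rho_1,\hat\rho_1)$ is the pair~\eqref{eq:pair}. From then on the feedback is the greedy strategy, restarted after each reset. By lemma~\ref{lem:game}, its next $\Ack(h)$ moves are legal.
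\end{proof}

Any bound $1-\EE{F_k}\le Ce^{-\gamma k}$ that holds for this family under all state feedbacks thus has $\gamma^{-1}\log(2C)\ge\Ack(h)$. The same game also limits every other method of proving convergence.

\begin{thm}\label{thm:hard}
No primitive recursive algorithm decides whether a standard family with rational Kraus operators is convergent. The dimension and the number of controls are part of the input.
\end{thm}

\begin{proof}
Take a deterministic counter machine with instructions numbered from $1$ and counters initially zero. An instruction is an increment, a test (branch if a counter is zero, and decrement it otherwise), \emph{accept} or \emph{reject}. Enlarge the game of lemma~\ref{lem:game} with coordinates for the counters, a clock $t$ and an instruction number $\ell$. The initial vector codes the position $(-1,\mathbf 0_r)$, with $\ell=1$ and the other new coordinates zero. Its norm is $2$. The three old moves receive the additional guard $\ell$, and their nonzero matrices leave the new coordinates unchanged.

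Instruction $i$ contributes moves with the guard $\ell-iz$. There is none for \emph{reject}, one with the zero matrix for \emph{accept}, and one for an increment. A test of a counter $y$ gives two moves: a zero branch, which also has the guard $y$, and a decrement. After an increment or a test, the opponent has the following replies:
\begin{itemize}
\item execute the move, i.e., update $\ell$ and the counter, and increase $t$ by one (this is linear because $z=1$);
\item challenge the clock: $x\leftarrow t$, $\ell\leftarrow0$;
\item for a decrement only, challenge the counter: $x\leftarrow y-z$, $\ell\leftarrow0$.
\end{itemize}
Set $N_0=N(\mathbf 0_r)\ge\Ack(h)$. By lemma~\ref{lem:game}, the player can survive the first challenge forever exactly when $t<N_0$, and the second exactly when $1\le y\le N_0$. Since $y\le t$, the player must follow the true run of the machine, and can do so for $N_0$ increments and tests, but no more. Hence $\tau=\infty$ if and only if the machine accepts within this bound.

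By the time hierarchy theorem (see~\cite{schmitz}), there is a set $\mathcal L\subset\NN$ which is not primitive recursive, but which a counter machine decides, on input $a$, in at most $\Ack(h(a))$ steps with $h$ primitive recursive. Load $a$ by initial increments, enlarging $h$ if necessary. The construction above and~\eqref{eq:ops} produce from $a$, primitive recursively, a rational standard family. By lemma~\ref{lem:embed} it is convergent if and only if $a\notin\mathcal L$.
\end{proof}

\section{The coarse-grained case.}\label{sec:coarse}

When an outcome may aggregate several Kraus operators, the argument of the Ackermann function becomes quadratic in the dimension.

\begin{thm}\label{thm:coarse}
Let $n\ge8$ be even and $h=\lfloor n^2/8\rfloor-4$. There are a convergent family on $\CC^n$ with three controls, a state feedback and a state $\rho_0$ such that, with $\hat\rho_0=I/n$, almost surely
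$$F_k=\tfrac12\qquad\text{for }0\le k\le\Ack(h).$$
\end{thm}

For three qubits, $n=8$ and $h=4$, so the plateau is at least as long as a tower of $65536$ twos. The game is now stored in the entries of a density matrix. Its matrices act through small perturbations of the completely depolarizing channel, a device also used in~\cite{wcp}. Alarms are replaced by weak measurements of the qubit, whose strength is proportional to the value of a guard.

\begin{proof}
Set $m=n/2$. The game of lemma~\ref{lem:game} has dimension $d=2h+7\le m^2-1$. Take traceless Hermitian $m\times m$ matrices $E_1,\ldots,E_d$, orthonormal for the Frobenius product. For a real row or column $v$, write $E(v)=\sum_iv_iE_i$ and $\omega(v)=I/m+E(v)$. For each matrix $L$ of the game, set
$$
\Phi_L(W)=\tr W\frac Im+\epsilon\sum_{i,j}L_{ij}\tr{E_jW}E_i ,
\qquad\text{so that}\quad \Phi_L(\omega(v))=\omega(\epsilon Lv).
$$
This map preserves the trace. Its Choi matrix is Hermitian, and is positive definite for $\epsilon=0$. Fix $\epsilon>0$ so small that all the $\Phi_L$ are completely positive, $\omega(\epsilon v_0)\ge0$, and $\epsilon\|E(g)\|<1$ for all guards.

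For $W$ acting on $\CC^m\otimes\CC^2$, let $W_0$ and $W_1$ be its two diagonal $m\times m$ blocks. If the move $u$ has $l$ matrices and $l'$ guards, give the control $u$ one \emph{advance} for each $L$ and two \emph{tests} for each $g$:
\begin{align*}
\KK_{u,L}(W)&=\frac1{2l}\sum_{b=0,1}\Phi_L(W_b)\otimes\proj b,\\
\KK_{u,(g,\pm)}(W)&=\frac1{4l'}\sum_{b=0,1}\tr{\big(I\pm(-1)^b\epsilon E(g)\big)W_b}\ \omega(\epsilon v_0)\otimes\proj b .
\end{align*}
These maps are completely positive, and their sum preserves the trace of each block. In every state, a given advance has probability $1/(2l)$, and a given guard is tested with probability $1/(2l')$.

Let $\beta_k$ and $\hat\beta_k$ be the traces of the blocks $b=0$ of $\rho_k$ and $\hat\rho_k$. After a test followed by $t$ advances,
\begin{equation}\label{eq:product}
\rho_k=\omega(\epsilon^{t+1}v)\otimes\operatorname{diag}(\beta_k,1-\beta_k),\qquad
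\hat\rho_k=\omega(\epsilon^{t+1}v)\otimes\operatorname{diag}(\hat\beta_k,1-\hat\beta_k),
\end{equation}
where $v$ is the vector reached in the game. A test $(g,\pm)$ then restarts the game. It multiplies the odds $\beta_k/(1-\beta_k)$ and $\hat\beta_k/(1-\hat\beta_k)$ by
\begin{equation}\label{eq:odds}
\frac{1\pm\epsilon^{t+2}gv}{1\mp\epsilon^{t+2}gv}.
\end{equation}

Start from $\hat\rho_0=I/n=\omega(0)\otimes I/2$ and $\rho_0=\omega(0)\otimes\proj0$, which is~\eqref{eq:product} with $v=0$. The estimate determines $v$ up to a positive factor, so the greedy strategy is a state feedback. By lemma~\ref{lem:game}, all moves are legal during the first $\Ack(h)$ steps. The factor~\eqref{eq:odds} is then $1$, so $\beta_k=1$, $\hat\beta_k=1/2$ and $F_k=1/2$.

It remains to prove convergence, for any policy and any admissible pair. If the record is drawn with the probabilities $\hat p_w$, then $\hat\beta_k$ is a bounded martingale and converges almost surely. Since $p_w\le\kappa\hat p_w$, it also converges almost surely under the real law. Now $\tau<\infty$. So, with conditional probability bounded away from zero, any $\tau+2$ consecutive steps contain a test, then $t\le\tau$ advances, then a test of a guard with $gv\ne0$. Almost surely this happens infinitely often. At these times the factor~\eqref{eq:odds} belongs to a fixed finite set that does not contain $1$. The limit of $\hat\beta_k$ is therefore $0$ or $1$. By~\eqref{eq:dom}, $\beta_k$ has the same limit, and~\eqref{eq:product} gives $F_k\to1$.
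\end{proof}

\section{The longest plateau.}\label{sec:upper}

\begin{thm}\label{thm:upper}
A family on $\CC^n$ with $q$ controls is convergent if and only if it has no plateau of length $A_{8n^2+1}(q+4)$. In a convergent family, the length of a plateau is moreover less than
\begin{enumerate}
\item $A_{16n+1}(q+4)$, if the family is standard and $\hat\rho_0$ has rank two;
\item $n^2$, if the control is constant;
\item $l_{16n^4}$, where $l_0=1$ and $l_{i+1}=l_i(q^{l_i}+1)$, if the control depends only on time.
\end{enumerate}
\end{thm}

No assumption is made on the entries or on the number of outcomes. The first bound in the list shows that, for estimates of rank two, the linear dependence of $h$ on $n$ in theorem~\ref{thm:standard} cannot be improved.

We first express equality in~\eqref{eq:sub} as a quadratic equation on a triple of matrices that evolves linearly. This refines the purification and Cauchy--Schwarz argument of~\cite{rouchon}. Long plateaus then give long descending chains of algebraic sets. Descending chains are used for quantum programs in~\cite{lyy} and for polynomial automata in~\cite{bdsw}. Their length is controlled by Dickson's lemma.

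Fix an admissible pair $(\rho_0,\hat\rho_0)=(\rho,\sigma)$, and let $\Pi$ be the projector on the support of $\sigma$. With inverses taken on this support, set
$$
B=\sigma^{-1/2}\big(\sigma^{1/2}\rho\,\sigma^{1/2}\big)^{1/2}\sigma^{-1/2}\ge0 .
$$
Then $B\sigma B=\rho$ and $f:=\tr{B\sigma}=\sqrt{F_0}>0$. The triples $(R,S,T)$ of $n\times n$ matrices with $R$ and $S$ Hermitian form a real vector space of dimension $4n^2$. The maps $\KK_{u,\nu}$ act on it componentwise. Define a point $\xi$ and a quadratic form $Q$ by
$$
\xi=(\rho,\sigma,B\sigma),\qquad
Q(R,S,T)=\tr{RS}-\re\tr{T^2}+\big(\re\tr T-f\tr S\big)^2 .
$$

\begin{lem}\label{lem:equality}
For a given policy and a given $k$, the following are equivalent:
\begin{itemize}
\item[(a)] $\EE{F_k}=F_0$;
\item[(b)] for each record $w$ of length $k$, $\tr{\KK_w(B\sigma-f\sigma)}=0$, and $B$ commutes with $\Pi M^\dag M'\Pi$ for all Kraus operators $M,M'$ of $\KK_w$;
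\item[(c)] for each record $w$ of length $k$, $Q(\KK_w\xi)=0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $M_1,\ldots,M_l$ be Kraus operators of $\KK_w$. Consider the block rows
$$
X=(M_1B\sqrt\sigma,\ldots,M_lB\sqrt\sigma),\qquad Y=(M_1\sqrt\sigma,\ldots,M_l\sqrt\sigma),
$$
and set $H_w=Y^\dag X$. We have $\KK_w\xi=(XX^\dag,YY^\dag,XY^\dag)$. By polar decomposition, $\|H_w\|_1=\|\sqrt{YY^\dag}\sqrt{XX^\dag}\|_1$. So the record $w$ contributes $\|H_w\|_1^2/\hat p_w$ to $\EE{F_k}$. Records with $\hat p_w=0$ have $H_w=0$ and are left out of the sums. Since $\sum_w\tr{H_w}=f$ and $\sum_w\hat p_w=1$,
$$
\EE{F_k}-F_0=\sum_w\frac{\big(\|H_w\|_1-f\hat p_w\big)^2}{\hat p_w}
+2f\sum_w\big(\|H_w\|_1-\re\tr{H_w}\big).
$$
All terms are nonnegative. Thus (a) holds if and only if every $H_w$ is positive semi-definite with trace $f\hat p_w$.

Let $\Gamma\ge0$ be the block matrix with blocks $\Pi M_i^\dag M_j\Pi$. Then
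$$H_w=(I\otimes\sqrt\sigma)\,\Gamma\,(I\otimes B)\,(I\otimes\sqrt\sigma),$$
and $\sqrt\sigma$ is invertible on the range of $\Pi$. So $H_w$ is Hermitian if and only if $\Gamma$ commutes with $I\otimes B$. In that case the product of these two positive matrices is positive, and $H_w\ge0$. Hence (a) holds if and only if every $H_w$ is Hermitian with trace $f\hat p_w$, which is (b). It is also (c), because
$$
Q(\KK_w\xi)=\tfrac12\|H_w-H_w^\dag\|_2^2+\big(\re\tr{H_w}-f\hat p_w\big)^2. \qedhere
$$
\end{proof}

Bounds of the following type are classical~\cite{moreno,ffss}. We give a proof in order to have an explicit form.

\begin{lem}\label{lem:dickson}
Let $a_0,\ldots,a_{K}\in\NN^D$. Assume that the entries of $a_k$ have sum at most $8q^k$, and that $a_j\le a_k$ (entrywise) never holds for $j<k$. Then $K<A_{2D+1}(q+4)$.
\end{lem}

\begin{proof}
A \emph{slice} of dimension $j$ is a subset of $\NN^D$ obtained by fixing $D-j$ coordinates. At stage $k$ we hold a list of slices that covers all points dominating none of $a_0,\ldots,a_{k-1}$. The first list contains only $\NN^D$. Put $t=q+4+k$. The point $a_k$ lies in a slice of the list, of some dimension $j$. A point of this slice that does not dominate $a_k$ is smaller than $a_k$ in a free coordinate. So the slice can be replaced by at most $8q^k\le t^t$ slices of dimension $j-1$, or deleted if $j=0$.

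Write $G^{[s]}$ for the $s$-th iterate of $G$. Define $G_0(t)=t+1$ and $G_j(t)=G_{j-1}^{[t^t]}(t+1)$. These numbers exceed $t$ and are nondecreasing in $j$ and $t$. If the list has $m_i$ slices of dimension $i$, put
$$\Psi=G_D^{[m_D]}\circ\cdots\circ G_0^{[m_0]}(t)\ \ge t .$$
From one stage to the next, $\Psi$ is unchanged if $j=0$. It does not increase if $j\ge1$, because with $s=m_0+\cdots+m_{j-1}$,
$$
G_{j-1}^{[t^t+s]}(t+1)\le G_j(t+s)\le G_j\circ G_{j-1}^{[m_{j-1}]}\circ\cdots\circ G_0^{[m_0]}(t).
$$
Hence $K<G_D(q+4)$.

Finally $G_j(t)\le A_{2j+1}(t)$ for $t\ge5$. This is clear for $j=0$. For $t\ge5$ we have $t^t+t\le A_3(t-1)$. So $G_j\le A_i$ on this range implies
$$
G_{j+1}(t)\le A_i^{[t^t]}\big(A_{i+1}(t)\big)=A_{i+1}(t^t+t)\le A_{i+1}\big(A_{i+2}(t-1)\big)=A_{i+2}(t). \qedhere
$$
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:upper}]
Suppose first that, for some $K$, there is no plateau of length $K$. For $C\ge1$ and $\eta>0$, the pairs of states with $\rho\le C\sigma$ and $F(\sigma,\rho)\le1-\eta$ form a compact set. On this set, the gain $\EE{F_K}-F_0$ of a given policy is positive. It is also continuous: the term of the record $w$ is at most $p_w$, and it is continuous where $p_w>0$ because $\hat p_w\ge p_w/C$. There are finitely many policies for $K$ steps, so all the gains are at least some $\delta>0$. The total gain is at most $1$. Therefore, under any policy, the expected number of visits of $(\rho_{jK},\hat\rho_{jK})_{j\ge0}$ to this set is at most $1/\delta$. Let $C$ and $1/\eta$ run over the positive integers and use~\eqref{eq:dom}. We get $F_{jK}\to1$ almost surely, and the bounded sub-martingale $F_k$ has the same limit. The family is convergent.

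Suppose next that the pair $(\rho,\sigma)$ has a plateau of length $K=A_{2D+1}(q+4)$, with $D=4n^2$. Define nonnegative polynomials on the space $\RR^D$ of triples by
$$
P_0=Q^2,\qquad P_{k+1}=Q^2+\prod_u\sum_\nu P_k\circ\KK_{u,\nu}.
$$
The degree of $P_k$ is at most $4q^k$. Its zero set $V_k$ consists of the triples $\zeta$ for which some policy gives $Q(\KK_w\zeta)=0$ on all records of length at most $k$. The sets $V_k$ decrease, and $\xi\in V_K$ by~\eqref{eq:sub} and lemma~\ref{lem:equality}.

Assume that $V_k\ne V_{k-1}$ for $1\le k\le K$. Then for $0\le k\le K$, the polynomial $P_k$ is not in the ideal $J_k$ generated by $P_0,\ldots,P_{k-1}$. Order the monomials by degree, and then lexicographically. Choose an element of $P_k+J_k$ with the smallest leading monomial, and let $a_k\in\NN^D$ be the exponent of this monomial. The entries of $a_k$ have sum at most $4q^k$. If we had $a_j\le a_k$ with $j<k$, we could cancel the leading monomial with a multiple of the $j$-th chosen element, which belongs to $J_k$. This is excluded by minimality. The sequence $(a_k)$ thus contradicts lemma~\ref{lem:dickson}.

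Hence $V_k=V_{k-1}$ for some $k\le K$. At each point of $V_k$, some control then sends the point into $V_k$ for every outcome. Starting from $\xi$, we obtain a policy with $Q(\KK_w\xi)=0$ for all records. By lemma~\ref{lem:equality}, $\EE{F_j}=F_0<1$ for all $j$, and the family is not convergent.

For the three remaining bounds, we show in the same way that a plateau of the stated length yields an infinite one.

\emph{Rank two.} Write $\sigma=YY^\dag$ with $Y$ of size $n\times2$, and set $X=BY$. Then $\xi=(XX^\dag,YY^\dag,XY^\dag)$. In a standard family each outcome acts linearly on $(X,Y)$, by $(X,Y)\mapsto(MX,MY)$. The preceding argument applies in these $D=8n$ real variables, with degrees at most $8q^k$.

\emph{Constant control.} We count dimensions as in~\cite{bagg}. Let $\mathcal W_k$ be the span of the products $M^\dag M'$, where $M$ and $M'$ are Kraus operators of the same record of length at most $k$. Let $\mathcal O_k$ be the span of the matrices $\KK_w^*(I)$ for these records, where $\KK_w^*$ is the adjoint map. Both sequences of spaces increase from $\CC I$, and in each of them a term determines the next by a rule independent of $k$. Both are therefore constant from $k=n^2-1$ on. Condition (b) of lemma~\ref{lem:equality} consists of linear conditions on the elements of these spaces. If it holds up to $k=n^2$, it holds for all $k$.

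\emph{Control depending only on time.} We use a repetition argument of the kind found in~\cite{lw}. For a finite word $a$ of controls, let $\QQ(a)$ be the span of the quadratic forms $Q\circ\KK_w$, over the records $w$ of all prefixes of $a$. The space $\QQ(ab)$ contains $\QQ(a)$ and depends on $b$ only through $\QQ(b)$. By induction and the pigeonhole principle, every word of length $l_i$ has a factor $a_i$, where $a_0$ is a letter and $a_{j+1}=a_jb_ja_j$ for some words $b_j$. Take $i=16n^4$, which bounds the dimension of the space of quadratic forms on $\RR^{4n^2}$. The spaces $\QQ(a_j)$ are nonzero and increase, so $\QQ(a_jb_ja_j)=\QQ(a_j)$ for some $j<i$. The control word of the plateau has a prefix $ca_j$. By induction on $s$,
$$\QQ\big(c\,(a_jb_j)^s a_j\big)=\QQ(c\,a_j)\qquad\text{for all }s\ge0 .$$
All forms in this space vanish at $\xi$. The control $c\,a_jb_j\,a_jb_j\cdots$ thus gives an infinite plateau.
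\end{proof}

Fidelity is a semi-algebraic function, and there are finitely many policies for a given number of steps. For Kraus operators with rational real and imaginary parts, the existence of a plateau of given length is therefore a first-order statement about the real numbers. By Tarski's theorem and theorem~\ref{thm:upper}, the problem of theorem~\ref{thm:hard} is decidable.

\section{Concluding remarks}\label{sec:conclusion}

For finitely many controls and admissible estimates, the invariance argument suggested in~\cite{rouchon} loses nothing: fidelity detects convergence under all policies through a strict inequality over a finite window. By~\eqref{eq:main}, this window cannot be shortened in general, except for the constant in front of $n^2$.

Two controls already give Ackermannian plateaus. Play the game of section~\ref{sec:standard} on three copies of $\ZZ^d$, one for each move. The first new move shifts the vector to the next copy, and has the coordinates of the last copy as guards. The second applies to each copy the guards and matrices of its own move, and returns the result to the first copy. The duration of this game lies between $\tau$ and $3\tau+2$, and lemma~\ref{lem:embed} applies to it.

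Our examples rely on exact algebraic relations between the Kraus operators. They describe the worst case and say nothing about typical families. Two quantitative questions remain open here. For standard families and estimates of arbitrary rank, we locate the argument of the Ackermann function only between the orders $n$ and $n^2$. For controls that depend only on time, we have not shown that a tower of exponentials is needed.

\end{document}
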